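\documentclass[11pt]{article}

\usepackage{sectsty}
\usepackage{titlesec}
\allsectionsfont{\centering \normalfont\scshape \large}
\titlelabel{\thetitle.\quad}
\usepackage{enumerate,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}

\title{\Large\textbf{The squared unimodular random matrix on an expander of logarithmic girth and the law of its smallest eigenvalues}}
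\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $d\geq 3$, put independent uniform phases on the edges of a prescribed $d$-regular bipartite graph with $2n$ vertices, and let $U$ be the resulting $n\times n$ matrix. Assume that the graphs have a uniform spectral gap and girth at least a constant times $\log n$. We prove that the smallest eigenvalues of $UU^*$, multiplied by $(d-1)n^2/d^2$, converge to the Bessel point process of complex Wishart matrices, and that the corresponding eigenvectors are delocalized and asymptotically Gaussian. The degree stays fixed and the graph is not random. The main step is to show that, slightly above the scale of the eigenvalue spacing, the cancellation of unbalanced phases determines the traffic distribution of the resolvent to every order.
\end{abstract}

\section{Introduction}

Let $\mathcal G$ be a simple $d$-regular bipartite graph with parts $V_+$ and $V_-$ of size $n$. The \emph{unimodular random matrix on $\mathcal G$} is the matrix $U$, indexed by $V_+\times V_-$, whose entries are independent and uniform on the unit circle on the edges of $\mathcal G$, and zero elsewhere. We write its singular value decomposition as
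$$U=\sum_{k=1}^n\sigma_k u_kv_k^*,\qquad \sigma_1\leq\dots\leq\sigma_n .$$

For the complete bipartite graph, $d^{-2}UU^*$ is the squared unimodular matrix that Lakshminarayan, Pucha{\l}a and \.Zyczkowski \cite{LPZ} used to measure the entanglement produced by random phases. Their conjectured formula for its moments was disproved by Garza-Vargas \cite{GV}, who computed the traffic distribution of $U$ from a simple rule: a product of entries survives averaging exactly when its phases are balanced. The conjectured formula counts closed walks on the $d$-regular tree \cite{KN}. So it describes the Kesten--McKay law, and it is the correct limit when $d$ is fixed and the girth diverges.

Behind these computations lies the question of how closely phases alone can imitate a Gaussian matrix. For fixed $d$ the limiting spectral distributions are different. We show that near the origin, at the scale of individual eigenvalues, no difference remains apart from a constant factor.

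The \emph{Bessel process} is the determinantal process on $(0,\infty)$ with kernel
$$\mathcal K(x,y)=\int_0^1J_0(2\sqrt{ax})\,J_0(2\sqrt{ay})\,da .$$
It is the limit of the eigenvalues of $nZZ^*$, where $Z$ is an $n\times n$ matrix of independent standard complex Gaussians \cite{Fo}. Its smallest point is exponential of mean one \cite{Ed}.

\begin{theorem}\label{main}
Fix $d\geq3$, $\kappa>0$ and $k\geq1$. Take any sequence of $d$-regular bipartite graphs with $n\to\infty$, girth at least $\kappa\log n$, and second largest adjacency eigenvalue at most $d-\kappa$.
\begin{enumerate}[(i)]
\item The vector $\frac{d-1}{d^2}\,n^2(\sigma_1^2,\dots,\sigma_k^2)$ converges in distribution to the $k$ smallest points of the Bessel process. In particular, for $x\geq 0$,
$$\mathbb P(n\sigma_1>x)\longrightarrow \exp\Big(-\frac{d-1}{d^2}\,x^2\Big).$$
\item For every $\eps>0$, $\max_{j\leq k}\|u_j\|_\infty\leq n^{\eps-1/2}$ with probability tending to one. The empirical distribution of $(n|u_1(x)|^2,\dots,n|u_k(x)|^2)$, $x\in V_+$, converges in probability to the law of $k$ independent exponentials of mean one.
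\end{enumerate}
\end{theorem}

The theorem applies, for example, to the bipartite Ramanujan graphs of \cite{LPS}.

Gaussian local statistics for random phases have long been expected on physical grounds; see \cite{OS,JSW} for regular and complete graphs and \cite{AS} for the center of the spectrum of bipartite lattices. The Bessel limit was proved by Ben Arous and P\'ech\'e \cite{BP} for matrices with a Gaussian component, and by Tao and Vu \cite{TV} for i.i.d.\ entries, which covers the complete graph. Che and Lopatto \cite{CL} proved universality of the least singular value with $n^{\eps}$ randomly placed entries per row. For prescribed patterns of growing degree, Han and Song \cite{HS} recently obtained the global circular law. At fixed degree, the local laws \cite{BHY,HY}, the Tracy--Widom limit \cite{HMY} and the Gaussian behavior of eigenvectors \cite{BS} were proved for \emph{random} regular graphs, and the proofs use the randomness of the graph. We know of no earlier universality theorem for local eigenvalue statistics on prescribed graphs of bounded degree.

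In Section 2 we compare the resolvent with that of the tree, in the spirit of \cite{BHY}, using non-backtracking variables as in \cite{AnS}. Section 3 contains the main new step. We turn the balancing rule of \cite{GV} into a Schwinger--Dyson recursion for the resolvent, and show that a unitarily invariant model satisfies the same recursion. The resulting accuracy is high enough to isolate individual singular vectors by positivity, a device familiar from \cite{CES}. In Section 4 we deduce that a small random rotation of the phases acts on these vectors like Gaussian noise, and conclude as in \cite{BP}. The comparison of a measure preserving dynamics with Gaussian noise was used for growing degree in \cite{BHKY}.

\section{The resolvent and the tree}

The hypotheses of Theorem \ref{main} are in force throughout, and $n$ is large. The positive constants $c,C$ do not depend on $n$. An event holds \emph{with overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$.

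Put $q=d-1$ and $r_*=\lfloor\frac{\kappa}{10}\log n\rfloor$, and write $|x-y|$ for the graph distance. Balls of radius $4r_*$ are trees, so $q^{4r_*}\leq 2n$.

A directed edge $e=(a',a)$ has tail $a'$ and head $a$. Its \emph{class} is the part that contains $a$, and its \emph{successors} are the $q$ edges $(a,b)$ with $b\neq a'$. Let $P\varphi(e)$ be the average of $\varphi$ over the successors of $e$. By the decomposition of the non-backtracking operator in \cite[Proposition 3.1]{LP}, the spectral gap implies
\begin{equation}\label{mix}
\|P^j\varphi\|_2\leq Ce^{-cj}\|\varphi\|_2\quad\text{if $\varphi$ has mean zero on both classes.}
\end{equation}
The same then holds for functions with values in a Hilbert space.

Let $I_\pm$ be the coordinate projections onto $V_\pm$, let $\Sigma=I_+-I_-$, and for $\eta>0$ define
$$H=\begin{pmatrix}0&U\\U^*&0\end{pmatrix},\qquad G=G(\eta)=(\eta+iH)^{-1}.$$
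Then
\begin{equation}\label{ward}
(\Sigma G)^2=G^*G=\frac{I_+GI_++I_-GI_-}{\eta},\qquad
G_{xx'}=\sum_k\frac{\eta\, u_k(x)\overline{u_k(x')}}{\eta^2+\sigma_k^2}
\end{equation}
for $x,x'\in V_+$, and likewise on $V_-$ with $v_k$. In particular $\Tr\Sigma G=0$.

Define $\gamma\in(0,q^{-1/2}]$, $\zeta$ and $m$ by
$$\gamma(\eta+q\gamma)=1,\qquad\zeta=-i\gamma,\qquad m=(\eta+d\gamma)^{-1}.$$
At $\eta=0$ the value of $m$ is $m_0=\sqrt q/d$. For $|x-y|\leq r_*$, let $h_{xy}$ be the product of the entries of $H$ along the geodesic from $x$ to $y$, and put $T_{xy}=m\zeta^{|x-y|}h_{xy}$. Put $T_{xy}=0$ otherwise. This is the resolvent of the tree, truncated. If
$$R=G-T,$$
then the $(x,y)$ entries of $(\eta+iH)R$ and $R(\eta+iH)$ vanish unless $|x-y|\in\{r_*,r_*+1\}$.

We extend a column vector $\psi$ and a row vector $\phi$ to directed edges $e=(a',a)$ by
$$\psi_e=\psi_a-\zeta H_{aa'}\psi_{a'},\qquad \phi_e=\phi_a-\zeta\phi_{a'}H_{a'a}.$$
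Thus either index of a matrix may be a directed edge. If the geodesic from $a$ to $y$ passes through $a'$ and has length at most $r_*$, then
\begin{equation}\label{Tedge}
T_{ey}=T_{ye}=0,\qquad\text{while}\qquad T_{ea}=T_{ae}=T_{ee}=\gamma .
\end{equation}
For a set of vertices $\cB$, let $\partial\cB$ be the set of directed edges that leave $\cB$. Two distinct directed edges are \emph{opposed} if both leave the geodesic that joins their tails. Distinct edges that leave a subtree of diameter at most $r_*$ are opposed.

\begin{lemma}\label{expand}
If $(\eta+iH)\psi$ vanishes at the head of $e=(a',a)$, then
\begin{equation}\label{step}
\psi_e=\zeta\sum_{b\sim a,\ b\neq a'}H_{ab}\,\psi_{(a,b)} .
\end{equation}
If it vanishes on a subtree $\cB$ of diameter less than $r_*$, then for $x\in\cB$,
\begin{equation}\label{bdry}
\psi_x=-im\sum_{e=(a',a)\in\partial\cB}\zeta^{|x-a'|}h_{xa}\,\psi_e .
\end{equation}
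The same formulas hold for row vectors, with $H_{ba}$ and $h_{ax}$.
\end{lemma}

\begin{proof}
Since $(H\psi)_a=i\eta\psi_a$, the sum in \eqref{step} equals $i(\eta+q\gamma)\psi_a-H_{aa'}\psi_{a'}=\psi_e/\zeta$. The same computation, summing over all the neighbors, gives \eqref{bdry} for $\cB=\{x\}$. Now add vertices one at a time, using \eqref{step}.
\end{proof}

\begin{lemma}\label{cavity}
Let $\eta\leq1$ and $\Lambda\geq\max_{x,y}|R_{xy}|$. Let $\cB$ be a subtree of diameter at most $r_*-2$, with $|\cB|\Lambda$ smaller than a suitable constant. Let $A$ be the inverse of the restriction of $\eta+iH$ to the complement of $\cB$. If $e\neq f$ belong to $\partial\cB$ and have heads $a$ and $b$, then
$$R_{ef}=A_{ab}+O(|\cB|\Lambda^2).$$
\end{lemma}

\begin{proof}
We have $A_{ab}=G_{ab}-G_{a\cB}G_{\cB\cB}^{-1}G_{\cB b}$. This Schur complement does not change if we subtract multiples of rows or columns indexed by $\cB$. So we may replace $a,b$ by $e,f$ on the right, and \eqref{Tedge} gives
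$$A_{ab}=R_{ef}-R_{e\cB}G_{\cB\cB}^{-1}R_{\cB f}.$$
The inverse of $T_{\cB\cB}$ is $\eta+iH_{\cB\cB}+\gamma\diag(d-\deg_{\cB}x)$, which has bounded norm. Since $\|R_{\cB\cB}\|\leq|\cB|\Lambda$, the norm of $G_{\cB\cB}^{-1}$ is also bounded.
\end{proof}

\begin{proposition}\label{local}
For every sufficiently small $\eps>0$, with overwhelming probability,
$$\max_{x,y}|G_{xy}-T_{xy}|\leq n^{-\eps/3}\qquad\text{for all }\eta\in[n^{\eps-1},1].$$
\end{proposition}

\begin{proof}
Put $r=\lceil\frac{\eps}{10}\log_qn\rceil$, $M=q^r$ and $\Lambda=\max_{x,y}|R_{xy}|+n^{-\eps/2}$. At $\eta=1$, the identity $R=G(1-(\eta+iH)T)$ gives $|R_{xy}|\leq C(q\gamma^2)^{r_*/2}$, where $q\gamma^2<1$. Take $\eps$ so small that this bound and $q^{-r_*/5}$ are at most $n^{-\eps}$, and that $r\leq r_*/20$.

The function $\Lambda$ is $Cn^2$-Lipschitz in $\eta$. Descending from $\eta=1$ along a grid of mesh $n^{-3}$, it is therefore enough to prove the following. For each $\eta$, with overwhelming probability, $\Lambda\leq M^{-3}$ implies $\Lambda\leq n^{-2\eps/5}$. So assume that $\Lambda\leq M^{-3}$.

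Call a pair of directed edges \emph{far} if their tails are at distance greater than $r_*/2$, and \emph{good} if it is far or opposed. Let $\Lambda_o$ be the maximum of $|R_{ef}|$ over good pairs.

\emph{Good pairs.} We claim that for each fixed $\delta>0$ and every good pair,
\begin{equation}\label{good}
|R_{ef}|^2\leq n^{\delta}\Big(P^r|R_{\,\cdot f}|^2(e)+M^3\Lambda^4\Big).
\end{equation}
Suppose first that the pair is not far. Let $e'$ run over the $M$ edges reached from $e$ in $r$ non-backtracking steps. Let $\cB$ be the subtree spanned by their tails and the tails of $e$ and $f$. It has $O(M)$ vertices, and $f$ and all the $e'$ lie in $\partial\cB$. By \eqref{step},
$$R_{ef}=\zeta^r\sum_{e'}z_{e'}R_{e'f},$$
where $z_{e'}$ is the product of the phases from the head of $e$ to the head of $e'$. The $z_{e'}$ are independent and uniform, and independent of the matrix $A$ of Lemma \ref{cavity}. Replace each $R_{e'f}$ by the corresponding entry of $A$, at a total cost of $O(M^{3/2}\Lambda^2)$. Then apply Hoeffding's inequality conditionally on $A$, and replace back. This gives \eqref{good}. The exceptional event in Hoeffding's inequality is defined without reference to $\Lambda$.

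For a far pair, let $\cB$ have two pieces: the subtree spanned by the tails of $e$ and the $e'$, and the tail of $f$. Reset $T$ to zero between the neighborhoods of the two pieces. This changes $R$ by at most $q^{-r_*/5}\leq\Lambda^2$. Both Lemma \ref{cavity} and the preceding argument then apply without change.

Fix $f$ and start $r$ steps of the non-backtracking walk at $e$. An opposed pair stays good. A far pair stays far unless more than $r/2$ steps follow the geodesic toward $f$, which has probability $O(M^{-1/2})$. We can therefore iterate \eqref{good}, bounding the entries at pairs that are not good by $C\Lambda$.

By \eqref{mix} there is $j$, independent of $n$, such that the entries of $P^{jr}$ are $O(1/n)$. By \eqref{ward}, $\sum_e|R_{ef}|^2\leq C/\eta+Cr_*$. Choosing $\delta=\eps/(100j)$ and iterating $j$ times, we obtain
\begin{equation}\label{Lo}
\Lambda_o^2\leq Cn^{\eps/100}\big(n^{-\eps}+M^{-1/2}\Lambda^2+M^3\Lambda^4\big).
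\end{equation}

\emph{Diagonal entries.} Let $\rho(e)=R_{ee}$. Formula \eqref{step} in both indices gives $\rho=-q\gamma^2P\rho+O(\Lambda_o)$. Moreover,
$$\rho(e)=R_{aa}+\zeta^2R_{a'a'}-\zeta(H_{aa'}R_{a'a}+R_{aa'}H_{a'a}).$$
As $\Tr\Sigma R=0$, the function $\rho$ has the same mean $\bar\rho$ on both classes. Iterate the recursion a large odd number $j'=O(\log n)$ of times. By \eqref{mix},
$$\rho(e)=-(q\gamma^2)^{j'}\bar\rho+O(\Lambda_o\log n+1/n).$$
Averaging over $e$ bounds $\bar\rho$. Hence $\max|\rho|=O(\Lambda_o\log n+1/n)$.

\emph{Conclusion.} If $|x-y|\leq r_*/2$, apply \eqref{bdry} to both indices of $R_{xy}$, with $\cB$ the geodesic from $x$ to $y$. Otherwise apply it to $G_{xy}$, with $\cB=\{x\}$ and $\cB=\{y\}$. In both cases the moduli of the coefficients have bounded sum, and only diagonal or good pairs appear. Thus $\Lambda\leq C\Lambda_o\log n+Cn^{-\eps/2}$. With \eqref{Lo} and $\Lambda\leq M^{-3}$, this gives $\Lambda\leq n^{-2\eps/5}$.
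\end{proof}

\begin{corollary}\label{apriori}
For every $\eps>0$, the following hold with overwhelming probability for all $\eta\geq n^{\eps-1}$, all $k\geq n^{\eps}$ and all vertices:
$$|G_{xy}|\leq C,\qquad \big((\eta^2+H^2)^{-1/2}\big)_{xx}\leq C\log n,$$
$$\sum_{\sigma_j\leq\eta}\big(|u_j(x)|^2+|v_j(y)|^2\big)\leq C\eta,\qquad ck\leq n\sigma_k\leq Ck .$$
\end{corollary}

\begin{proof}
Apply Proposition \ref{local} with a smaller $\eps$. The first bound is immediate. The third follows from it by \eqref{ward}, and the second follows from the third by dyadic summation.

Summing the third bound over $x$ shows that $\mathcal N(\eta)=\#\{j:\sigma_j\leq\eta\}$ is at most $Cn\eta$. For $\eta\leq1$ and $B\geq 1$ we then have
$$cn\leq\sum_j\frac{\eta}{\eta^2+\sigma_j^2}\leq\frac{\mathcal N(B\eta)}{\eta}+\frac{Cn}{B}.$$
A large constant $B$ gives the matching lower bound on $\mathcal N$, and hence the bounds on $\sigma_k$.
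\end{proof}

\section{The traffic distribution of the resolvent}

In this section $\eps$ is small, $L=\lceil n^{\eps}\rceil$ and $\eta=L/n$. The symbols $\gamma$ and $\zeta$ now stand for their values $q^{-1/2}$ and $-iq^{-1/2}$ at $\eta=0$, also in the definition of entries indexed by edges. A quantity is \emph{negligible} if it is $O(n^{-c})$ for some $c>0$ that does not depend on $\eps$.

A traffic state \cite{Ma} averages a product of matrix entries over all placements of the indices. We need a version in which some indices are tied together by the geometry of $\mathcal G$.

Let $\mathbb F$ be a countable disjoint union of rooted $d$-regular trees, with adjacency matrix $\sA$. Give its vertices signs $s(x)=\pm$, with opposite signs at adjacent vertices. Let $\iota:\mathbb F\to\mathcal G$ be a uniformly random covering map that respects signs, chosen independently on each tree and independently of $U$. Let $\chi_x$ be an independent uniform phase at each root, and extend it by $\chi_y=\chi_xH_{\iota x,\iota y}$ for $x\sim y$. Define
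$$\sG_{xy}=\chi_xG_{\iota x,\iota y}\overline{\chi_y},\qquad \sT_{xy}=m_0\zeta^{|x-y|},\qquad\sR=\sG-\sT,$$
where $\sT_{xy}=0$ if $x$ and $y$ lie in different trees.

\begin{definition}
A \emph{monomial} of degree $k$ is a formal product $\Gamma=\prod_{i=1}^k\sR_{x_iy_i}$. The $x_i$ are its \emph{red legs} and the $y_i$ its \emph{blue legs}. Its \emph{radius} is the largest distance from a leg to the root of its tree. We write $\tau[\Gamma]$ for its expectation over $U$, $\iota$ and $\chi$.
\end{definition}

By linearity, legs may also be directed edges. We only use monomials of bounded degree and radius at most $r_*/4$.

For $e=(a',a)$, let $J=E_{a'a}-E_{aa'}$, where the $E_{xy}$ are matrix units. Let $\Pi$ be the coordinate projection onto the half-tree into which $e$ points. Since $[\Pi,\sA]=-J$, the resolvent identity on the tree gives, in the limit $\eta\to0$,
\begin{equation}\label{gauge}
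\sT J\sT+i[\Pi,\sT]=0 .
\end{equation}
Let $\partial_e$ be the derivation on polynomials defined by
$$\partial_e\sR=\sR J\sR+(\sT J+i\Pi)\sR+\sR(J\sT-i\Pi).$$

\begin{lemma}\label{axioms}
Up to negligible errors, $\tau$ has the following properties.
\begin{enumerate}[(a)]
\item $|\tau[\Gamma]|\leq CL^{-k/3}$ if $\Gamma$ has degree $k$.
\item The relations $\sA\sR=\sR\sA=0$ may be applied to any factor of a monomial.
\item $\tau[\partial_e\Gamma]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Corollary \ref{apriori} and the bound $\|G\|\leq n$, the entries of $\sR$ have bounded moments conditionally on $\iota$. The images of the relevant roots are more than $2r_*$ apart, except with probability $O(n^{-1/2})$. So we may assume that they are, and then $\iota$ is injective on the region involved.

Now (a) follows from Proposition \ref{local}, and (b) from $\sA\sR=\sR\sA=i\eta\sG$. For (c), multiply the phase $H_{\iota a',\iota a}$, and all $\chi_x$ with $x$ in the half-tree, by $e^{i\vartheta}$. This preserves the law. The derivative of $\sG$ at $\vartheta=0$ is $\sG J\sG+i[\Pi,\sG]$, which equals $\partial_e\sR$ by \eqref{gauge}.
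\end{proof}

\subsection{An invariant model}

We now construct a second functional with the same properties. Call a matrix \emph{even} if it preserves signs and \emph{odd} if it exchanges them. Write $\sT=\sK+\sN$ with $\sK$ even and $\sN$ odd. Then $\sN^*=-\sN$ and $\sA\sK=0$. The kernel $\sK$ is real and positive semidefinite, since it is the entrywise limit of $\eta(\eta^2+\sA^2)^{-1}$ as $\eta\to0$.

Let $Y$ be the $n\times n$ matrix whose graph $\{(Yv,v)\}$ is a uniformly distributed $n$-dimensional subspace of $\mathbb C^{2n}$; this is the spherical ensemble. With $\hat\eta=m_0\eta$, put
$$\hat H=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad
\cC=\hat\eta+(1-\hat\eta^2)(\hat\eta+i\hat H)^{-1},\qquad\cS=\cC-1 .$$
For the finitely many vertices that occur in a computation, choose vectors $\omega_x$ in the range of $I_{s(x)}$ with $\omega_x^*\omega_y=\sK_{xy}$. Let $\hat\tau[\Gamma]$ be the expectation of $\Gamma$ after the substitution
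$$\sR_{xy}=\omega_x^*\cS\omega_y .$$

\begin{lemma}\label{model}
The functional $\hat\tau$ has properties (a), (b) and (c). As a function of the vectors $\omega_x$, the expectation of $\Gamma$ is a polynomial in their inner products with bounded coefficients.
\end{lemma}

\begin{proof}
Block diagonal unitaries show that the law of $\cC$ is invariant under conjugation by $U(n)\times U(n)$. The remaining infinitesimal rotations of $\mathbb C^{2n}$ act by $\dot Y=b+Yb^*Y$, with $b$ arbitrary. Equivalently, $\dot{\hat H}=i(\Omega+\hat H\Omega\hat H)$ with $\Omega$ odd and anti-Hermitian. Substituting in the definition of $\cC$ gives
\begin{equation}\label{flow}
\dot\cC=\cC\Omega\cC-\Omega=\cS\Omega\cS+\Omega\cS+\cS\Omega .
\end{equation}
So the derivative along \eqref{flow} of a polynomial in the entries of $\cC$ has mean zero. By complex linearity, this holds for every odd $\Omega$.

\emph{Size.} Let $g=\frac1n\Tr I_+\cC=\frac1n\Tr I_-\cC>0$. Functional calculus gives $\|\cC\|\leq1/\hat\eta$ and $\|\cC\|_{\rm HS}^2\leq2ng/\hat\eta$. Apply \eqref{flow} with $\Omega=E_{ab}$ to $\cC_{ab}F(g)$, for a polynomial $F$, and average over $a\in V_+$ and $b\in V_-$. We get
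$$\big|\E(g^2-1)F(g)\big|=\frac1{2n^3}\big|\E F'(g)\Tr(I_+\cC I_-\cC^2)\big|\leq\frac{\E\, g|F'(g)|}{(n\hat\eta)^2}.$$
Take $F=1$, and then $F=(g-1)^{2p-1}$. By induction, $\E(g+1)(g-1)^{2p}\leq C_pL^{-2p}$. Conjugation invariance and the moment bounds for linear and quadratic forms on the sphere now give, for all indices,
$$\E|\cS_{ab}|^p\leq C_p\,\E\big(|g-1|+\|\cS\|_{\rm HS}/n\big)^p\leq C_p'L^{-p/2}.$$
This proves (a).

By the invariant theory of the unitary group,
$$\E\prod_i\omega_{x_i}^*\cS\omega_{y_i}=\sum_\pi c_\pi\prod_i\omega_{x_{\pi(i)}}^*\omega_{y_i},$$
where $\pi$ runs over the permutations that respect signs. Evaluating on orthonormal vectors shows that each $c_\pi$ is the mean of a product of entries of $\cS$, so it is bounded.

\emph{The identities.} Property (b) holds because $\sA\sK=0$ forces $\sum_{y\sim x}\omega_y=0$. For (c), let $\omega$ be the matrix with columns $\omega_x$. The flow \eqref{flow} with $\Omega=\omega J\omega^*$ produces
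$$\dot\sR=\sR J\sR+\sK J\sR+\sR J\sK .$$
The rest of $\partial_e\sR$ is $Q^*\sR+\sR Q$, where $Q=J\sN-i\Pi$ is even. It is produced by $\dot\omega=\omega Q$. This variation changes the inner products at the rate
$$Q^*\sK+\sK Q=\sN J\sK+\sK J\sN+i[\Pi,\sK].$$
That is the even part of \eqref{gauge}, so it vanishes. Hence neither variation changes the expectation.
\end{proof}

By the last assertion of Lemma \ref{model}, $\hat\tau$ changes negligibly if the $\omega_x$ are replaced by centered complex Gaussian vectors, independent of $Y$, with
\begin{equation}\label{gaussian}
\E\,\omega_x\omega_y^*=\sK_{xy}I_{s(x)}/n .
\end{equation}

\subsection{The recursion}

Call a monomial \emph{outgoing} if its legs are directed edges, any two of which are equal, opposed, or in different trees. Call it \emph{balanced} if each edge carries as many red legs as blue legs. This is the analogue of the double directed colored graphs of \cite{GV}. In our setting an unbalanced monomial need not have mean zero, but it reduces to monomials of higher degree.

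Let $\Delta_k(\varrho)$ be the supremum of $|\tau[\Gamma]-\hat\tau[\Gamma]|$ over monomials of degree $k$ and radius at most $\varrho$. Note that $\Delta_0=0$.

\begin{lemma}\label{recursion}
Fix $k\geq1$ and $c_1>0$, and put $\ell=\lfloor c_1r_*\rfloor$. If $\varrho+3\ell\leq r_*/4$, then, up to a negligible term,
$$\Delta_k(\varrho)\leq C\ell\,\Delta_{k+1}(\varrho+3\ell)+CL^{-k/2}\max_{j\leq k/2}\Delta_j(1).$$
\end{lemma}

\begin{proof}
We rewrite a monomial by rules that are valid for both functionals, with the same coefficients, up to negligible errors. The \emph{weight} of a linear combination is the sum of the moduli of its coefficients. By (b), we may apply Lemma \ref{expand} to any leg, with $\eta=0$ and all phases equal to one.

\emph{Step 1: outgoing monomials.} In each tree, apply \eqref{bdry} to every leg, with $\cB$ the subtree spanned by the legs. This subtree has at most $2k$ vertices at each distance from a leg. So we obtain a combination of outgoing monomials of weight $O(1)$.

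\emph{Step 2: unbalanced monomials.} Let $e$ be a leg of an outgoing monomial $\Gamma$. By \eqref{Tedge},
$$\big((\sT J+i\Pi)\psi\big)_e=i\psi_a-\gamma\psi_{a'}=i\psi_e,\qquad \big(\phi(J\sT-i\Pi)\big)_e=-i\phi_e,$$
and both expressions vanish at the legs $f\neq e$. Let $\nu_e$ be the number of red legs at $e$ minus the number of blue legs there. Then
$$\partial_e\Gamma=i\nu_e\Gamma+\sum_j(\sR J\sR)_{x_jy_j}\prod_{l\neq j}\sR_{x_ly_l}.$$
By (c), an unbalanced outgoing monomial can thus be replaced by a combination of monomials of degree $k+1$ of weight $O(1)$. We do this whenever one appears below.

\emph{Step 3: separation into pairs.} Suppose that an edge of a balanced monomial carries $2p\geq4$ legs, and apply \eqref{step} to all of them. The new terms are outgoing and have weight $O(1)$. Those in which the legs stay together have weight $q^{1-p}\leq1/q$. In every other balanced term the number of occupied edges has increased, and this can happen at most $k$ times.

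So the balanced terms produced by the $j$-th repetition have weight $O(j^kq^{-j})$. We stop after $\ell$ repetitions and discard the unfinished terms, whose weight is negligible. What remains in degree $k$ is a combination, of weight $O(1)$, of outgoing monomials
\begin{equation}\label{paired}
\prod_{i=1}^k\sR_{e_ie_{\pi(i)}},\qquad e_1,\dots,e_k\text{ distinct},\quad\pi\text{ a permutation}.
\end{equation}

\emph{Step 4: moving the pairs.} Apply \eqref{step} to the two legs at $e_i$. Since $q\zeta^2=-1$, the balanced terms amount to moving $e_i$ to a uniform successor and changing the sign. We move each $e_i$ independently by $\ell$ or $\ell+1$ steps, each with probability $1/2$, and call its new position $e_i'$. The unbalanced terms created along the way have weight $O(\ell)$. All radii are at most $\varrho+3\ell$.

\emph{Step 5: the pairs decouple.} We claim that the resulting signed average of \eqref{paired} has, under $\tau$, the value
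\begin{equation}\label{traces}
\prod_{i=1}^k\frac{s_i\,d}{2q}\ \cdot\ \E\prod_{\text{cycles $\alpha$ of }\pi}\Tr(\Sigma G/n)^{|\alpha|},
\end{equation}
where $s_i$ is the sign of the head of $e_i$. We also claim that the same holds under $\hat\tau$, with $G$ replaced by $\hat G=(\eta+i\hat H/m_0)^{-1}$.

Consider $\tau$, and put $f_i=\iota e_i'$. The phases $\chi$ cancel, and by \eqref{Tedge} the monomial equals
$$\prod_i\big(G_{f_if_{\pi(i)}}-\gamma\,\delta_{i,\pi(i)}\big).$$
Condition on a matrix $U$ that satisfies Corollary \ref{apriori}. We have $G=|G|^{1/2}V|G|^{1/2}$ with $V$ unitary, so each $G_{ff'}$ is an inner product of two vectors of norm $O(\sqrt{\log n})$. As a function of $f_i$, the monomial therefore has the form $\langle\Psi,\Phi(f_i)\rangle$. Here the function $\Phi$ depends only on $U$, the vector $\Psi$ depends on the other edges, and both have norm $O(\log n)$.

Averaging over the $i$-th walk replaces $\Phi(f_i)$ by $P^{j}\Phi(\iota e_i)$, with $j\in\{\ell,\ell+1\}$. The edge $\iota e_i$ is uniform in its class. So by \eqref{mix} we may replace $f_i$ by an independent uniform edge of the same class, with error $O(e^{-c\ell}\log^2n)$. We do so for each $i$ in turn.

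Averaging over a uniform edge with head in $V_s$ inserts the matrix
$$\frac1n\Big(I_s+\zeta^2I_{-s}-\frac{\zeta}{d}H\Big)$$
into the corresponding trace. Half the difference between these matrices for $s$ and $-s$ is $\frac{sd}{2qn}\Sigma$. The constants $\gamma$ also cancel in this difference. This gives \eqref{traces}.

Consider now $\hat\tau$. Between different $e_i'$ the entries of $\sK$ are $O(q^{-\ell})$, so by Lemma \ref{model} we may put each $e_i'$ in its own tree. Use the Gaussian vectors \eqref{gaussian}. Since $\|\cC-\hat G/m_0\|=O(\eta)$, we have
\begin{equation}\label{hatR}
\sR_{xy}=m_0^{-1}\omega_x^*\hat G\omega_y-\sK_{xy}
\end{equation}
up to an error with negligible moments. Averaging over the two vectors of an edge inserts $\frac1n(I_s+\zeta^2I_{-s})$. The signed average is the same as before, which proves the claim.

\emph{Step 6: the traces.} By \eqref{ward}, the traces of odd powers of $\Sigma G$ vanish, and
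$$\Tr(\Sigma G/n)^{2j}=L^{-j}\sum_{s=\pm}\Tr(I_sGI_s/n)^j=L^{-j}\sum_{s=\pm}\E_{\iota}\big[\sG_{o_1o_2}\sG_{o_2o_3}\cdots\sG_{o_jo_1}\big].$$
Here $o_1,\dots,o_j$ are vertices of sign $s$ in distinct trees, within distance one of the roots. Each factor equals $\sR_{o_io_{i+1}}$ if $j\geq2$, and $m_0+\sR_{o_1o_1}$ if $j=1$.

Using new trees for each cycle of $\pi$, we see that \eqref{traces} is $L^{-k/2}$ times the value of $\tau$ on a fixed polynomial of degree at most $k/2$. The same trace identities hold for $\hat G$, so by \eqref{hatR} the same polynomial appears for $\hat\tau$. Subtracting the two expansions proves the lemma.
\end{proof}

\begin{proposition}\label{traffic}
Fix a monomial $\Gamma$ and a positive integer $D$. If $\eps$ is small enough, then
$$|\tau[\Gamma]-\hat\tau[\Gamma]|\leq L^{-D}.$$
\end{proposition}

\begin{proof}
Let $\Gamma$ have degree $k$ and radius at most $\varrho$, where $\varrho\geq 1$. Take $c_1=1/(140D)$. For $0\leq j\leq7D$ put
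$$a_j=\max_{k'\leq k+j}L^{k'/3}\Delta_{k'}(\varrho+3j\ell).$$
By (a), $a_j\leq C$. By Lemma \ref{recursion}, for $j<7D$,
$$a_j\leq CL^{-1/6}a_{j+1}+CL^{(k+j)/3}n^{-c}.$$
Since $c$ does not depend on $\eps$, we get $a_0\leq L^{-D}$ when $\eps$ is small.
\end{proof}

\subsection{Individual singular vectors}

For $x\in\mathbb F$, let $\psi_k(x)$ be $\sqrt n\,\chi_xu_k(\iota x)$ or $\sqrt n\,\chi_xv_k(\iota x)$, according to the sign of $x$. The next result says that, for a typical $U$, these functions have the moments of independent Gaussian fields with covariance $\sK/m_0$.

\begin{proposition}\label{waves}
Fix vertices $x_1,\dots,x_p,y_1,\dots,y_p$ of $\mathbb F$, and let $\eps$ be small enough. With probability tending to one, $U$ satisfies, for all $k_i,l_i\leq L$,
$$\bigg|\E_{\iota,\chi}\prod_{i=1}^p\psi_{k_i}(x_i)\overline{\psi_{l_i}(y_i)}-\sum_{\pi\in S_p}\prod_{i=1}^p\delta_{k_i,l_{\pi(i)}}\frac{\sK_{x_iy_{\pi(i)}}}{m_0}\bigg|\leq L^{-10}.$$
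\end{proposition}

\begin{proof}
Denote the difference by $B_{\mathbf k,\mathbf l}$, for arbitrary indices up to $n$. Only the permutations that respect signs contribute. For such a $\pi$, orthonormality shows that $\prod_i\delta_{k_i,l_{\pi(i)}}$ is an expectation of the same form as the first term, with each pair $x_i,y_{\pi(i)}$ moved to a single vertex in a tree of its own. Thus $B_{\mathbf k,\mathbf l}$ is a fixed linear combination of such expectations over finitely many placements of the $2p$ vertices.

Put $\mu_k=\eta/(n(\eta^2+\sigma_k^2))$. If $x,x'$ have the same sign and lie in different trees, then \eqref{ward} gives $\sum_k\mu_k\psi_k(x)\overline{\psi_k(x')}=\sR_{xx'}$. Write $\overline{B_{\mathbf k,\mathbf l}}$ using a disjoint family of trees. Then
\begin{equation}\label{squares}
\E\sum_{\mathbf k,\mathbf l}|B_{\mathbf k,\mathbf l}|^2\prod_i\mu_{k_i}\mu_{l_i}=\tau[F],
\end{equation}
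where $F$ is the corresponding combination of the monomials $\prod_i\sR_{x_ix_i'}\sR_{y_i'y_i}$ over pairs of placements.

Compute $\hat\tau[F]$ with the Gaussian vectors \eqref{gaussian}. The combination of the unprimed placements is exactly the difference between the two sides of Wick's formula, so it vanishes. Hence $\hat\tau[F]$ is negligible, and by Proposition \ref{traffic} the quantity \eqref{squares} is $O(L^{-2p-22})$.

All the terms on the left of \eqref{squares} are nonnegative. By Corollary \ref{apriori}, $\mu_k\geq c/L$ for $k\leq L$. The result follows from Markov's inequality.
\end{proof}

Take $p=2$ and place the four vertices at the ends of one edge. We obtain, for all indices at most $L$,
\begin{align}
\frac nd\sum_{x\sim y}\overline{u_k(x)}\,u_{k'}(x)\,v_l(y)\,\overline{v_{l'}(y)}&=\delta_{kk'}\delta_{ll'}+O(L^{-10}),\label{cov}\\
\frac nd\sum_{x\sim y}\overline{u_k(x)u_{k'}(x)}\,U_{xy}^2\,v_l(y)v_{l'}(y)&=O(L^{-10}).\label{pseudo}
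\end{align}

\section{The limit law}

Fix a small $\eps$ for which \eqref{cov} and \eqref{pseudo} hold with probability tending to one. We condition on a matrix $U$ that satisfies them, as well as Proposition \ref{local} and Corollary \ref{apriori} with the exponents $\eps/2$ and $\eps/200$. Put
$$\theta=L^{1/50},\qquad L_0=\lceil L^{1/10}\rceil,\qquad t=\theta/n,\qquad\beta=\sqrt{d\theta}/n .$$

Let $\xi_{xy}$ be independent standard real Gaussians, and let $U'_{xy}=U_{xy}e^{i\sqrt t\,\xi_{xy}}$. Before conditioning, $U'$ has the same law as $U$. Write
$$e^{t/2}U'=U+W+W',\qquad W_{xy}=i\sqrt t\,\xi_{xy}U_{xy}.$$
The entries of $W'$ are independent and centered, and $|W'_{xy}|\leq Ct(1+\xi_{xy}^2)$. Consider the $L\times L$ matrix
$$X=\big(u_k^*(U+W)v_l\big)_{k,l\leq L}.$$

\begin{lemma}\label{corner}
For fixed $k$ and $A$, the difference
$$\min(n\sigma_k(U'),A)-\min(n\sigma_k(X),A)$$
tends to zero in probability.
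\end{lemma}

\begin{proof}
We write all matrices in the bases $(u_k)$ and $(v_k)$. Let $\Theta=\diag(\max(\sigma_k,\sigma_{L_0}))$. Then $\Theta^{-1/2}W\Theta^{-1/2}=\sum_{x\sim y}W_{xy}M_{xy}$, where the $M_{xy}$ have rank one. By Corollary \ref{apriori},
$$\Big\|\sum M_{xy}M_{xy}^*\Big\|+\Big\|\sum M_{xy}^*M_{xy}\Big\|\leq C\|\Theta^{-1}\|\log n\leq\frac{Cn\log n}{L_0}.$$
The expected norm of a Rademacher series of $n\times n$ matrices is at most $C\sqrt{\log n}$ times the square root of the quantity on the left \cite[Theorem 4.1.1]{Tr}. After symmetrization, this shows that with probability tending to one,
$$\|\Theta^{-1/2}W\Theta^{-1/2}\|\leq\delta:=\sqrt{\theta/L_0}\,\log^2n,\qquad\|\Theta^{-1/2}W'\Theta^{-1/2}\|\leq\sqrt t .$$

Let $0$ denote the block of indices at most $L_0$, and $1$ the remaining block. Consider a matrix $B=\diag(\sigma_k)+\Theta^{1/2}\cE\Theta^{1/2}$ with $\|\cE\|\leq2\delta$. The singular values of $B_{11}$ are at least $\sigma_{L_0}/2\gg1/n$, and $B_{01}B_{11}^{-1}$ and $B_{11}^{-1}B_{10}$ have norm $O(\delta)$. By block elimination, the singular values of $B$ of order $1/n$ are, up to factors $1+O(\delta)$, those of
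$$B_{00}-B_{01}B_{11}^{-1}B_{10}=\diag(\sigma_k)_{00}+\sigma_{L_0}(\cE_{00}-\cE_{01}\cE_{10})+O(\sigma_{L_0}\delta^3).$$

This applies to $e^{t/2}U'$, and also to $X$ in dimension $L$. Both $\sigma_{L_0}\delta^3$ and $\sigma_{L_0}\sqrt t$ are $o(1/n)$. So, up to $o(1/n)$ in norm, the two Schur complements differ by the matrix
\begin{equation}\label{second}
\big(u_k^*WNWv_l\big)_{k,l\leq L_0},\qquad N=\sum_{j>L}\sigma_j^{-1}v_ju_j^* .
\end{equation}
It remains to show that this matrix has norm $o(1/n)$ in probability.

Each entry is a quadratic form in $\xi$. By Corollary \ref{apriori}, its variance is at most
$$Ct^2\|u_k\|_\infty^2\|v_l\|_\infty^2\|N\|_{\rm HS}^2\leq Ct^2L_0^2/L .$$
Its mean is $-t\sum_{x\sim y}\overline{u_k(x)}\,U_{xy}^2N_{yx}v_l(y)$. With $\eta'=\sqrt L/n$, decompose
$$N_{yx}=iG_{yx}(\eta')-\sum_{j\leq L}\frac{\sigma_j\,v_j(y)\overline{u_j(x)}}{\eta'^2+\sigma_j^2}+\sum_{j>L}\frac{\eta'^2\,v_j(y)\overline{u_j(x)}}{\sigma_j(\eta'^2+\sigma_j^2)} .$$
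We bound the three contributions to the mean, using $\sum_{x\sim y}|u_k(x)v_l(y)|\leq d$.

By Proposition \ref{local}, $U_{xy}G_{yx}(\eta')$ is a bounded constant plus $O(L^{-1/6})$. The constant multiplies $u_k^*Uv_l=O(L_0/n)$, so the first term contributes $O(tL^{-1/6})$. The second contributes $O(tL^{-9})$, by \eqref{pseudo}. The third is $O(1/L)$ entrywise, by Corollary \ref{apriori} and dyadic summation, and so contributes $O(t/L)$.

The expected Hilbert--Schmidt norm of \eqref{second} is therefore at most
$$CtL_0\big(L^{-1/6}+L_0L^{-1/2}\big)=o(1/n).\qedhere$$
\end{proof}

The matrix $X$ is Gaussian. By \eqref{cov} and \eqref{pseudo}, the covariance matrix of the $2L^2$ real coordinates of $X/\beta$ is within $O(L^{-8})$, in Hilbert--Schmidt norm, of that of a standard complex Gaussian matrix $Z$. Hence $X/\beta$ is at total variation distance $o(1)$ from
\begin{equation}\label{shifted}
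\diag(s_1,\dots,s_L)+Z,\qquad s_k=\sigma_k/\beta .
\end{equation}
By Corollary \ref{apriori}, $s_k\asymp k/\sqrt\theta$ for $k\geq\sqrt\theta$. Put
$$f(w)=-w+\sum_{k\leq L}\log(w+s_k^2).$$
For $w\asymp\theta$, Proposition \ref{local} at $\eta=\beta\sqrt w$ gives
$$1+f'(w)=(1+o(1))\frac{m_0n\beta}{\sqrt w}+O(\theta/L).$$
So the concave function $f$ attains its maximum on $(0,\infty)$ at
\begin{equation}\label{saddle}
w_*=(1+o(1))(m_0n\beta)^2\asymp\theta .
\end{equation}

\begin{lemma}\label{bessel}
The squared singular values of \eqref{shifted}, multiplied by $w_*$, converge to the Bessel process.
\end{lemma}

\begin{proof}
For any deterministic $s_k$, the squared singular values of \eqref{shifted} form a determinantal process \cite{BP,DF}, with kernel
$$\mathcal K_L(x,y)=\frac1{2\pi i}\int_0^\infty dw\oint dz\ J_0(2\sqrt{wx})\,J_0(2\sqrt{zy})\,\frac{e^{f(w)-f(z)}}{w-z}.$$
The contour surrounds the points $-s_k^2$ counterclockwise and does not surround $w$.

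Let $b_0=3(1+s_L^2/w_*)\asymp(L/\theta)^2$. Deform the contour into the segment $z=w_*(1+ib)$, $|b|\leq b_0$, and the two horizontal rays that run left from its ends. For $w<w_*$ this crosses the pole $z=w$. Therefore
$$w_*^{-1}\mathcal K_L(x/w_*,y/w_*)=\mathcal K(x,y)+\mathcal I(x,y),$$
where $\mathcal I$ is the rescaled double integral over the new contour.

For $1\leq b\leq b_0$, at least $c\theta\sqrt b$ indices $k\leq L$ satisfy $s_k^2\leq bw_*$. Using this, and concavity in the first line, we obtain
\begin{align*}
f(w_*a)-f(w_*)&\leq-c\theta\min\big((a-1)^2,|a-1|\big),&&a>0,\\
\re f(w_*(1+ib))-f(w_*)&\geq c\theta\min\big(b^2,|b|^{1/2}\big),&&|b|\leq b_0,\\
\re f(w_*(1-a'\pm ib_0))-f(w_*)&\geq w_*a'+L\log3,&&a'\geq0 .
\end{align*}
For bounded $x,y\geq0$, the product of the rescaled Bessel functions is at most $\exp(C\sqrt{|z|/w_*})$. So the contribution of the rays tends to zero. The contribution of the segment tends to zero by dominated convergence, since $|a-1-ib|^{-1}$ is locally integrable in $(a,b)$.

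Thus $\mathcal I\to0$ uniformly on compact subsets of $[0,\infty)^2$, and the point processes converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{bessel} and \eqref{saddle}, the $k$ smallest squared singular values of $X$, multiplied by $m_0^2n^2$, converge to the $k$ smallest points of the Bessel process. By Lemma \ref{corner}, the same is true for $U'$. This holds along every sequence of matrices $U$ in events of probability tending to one, so it holds unconditionally. Since $U'$ has the law of $U$ and $m_0^2=(d-1)/d^2$, this proves (i).

The first claim in (ii) follows from Corollary \ref{apriori}. The second follows by the method of moments from Proposition \ref{waves}, with all the vertices equal.
\end{proof}

\section{Final remarks}

Proposition \ref{local} and Theorem \ref{main} locate the scale at which the law proposed in \cite{LPZ} stops describing these matrices. Near the origin it gives the right density of singular values on every scale $n^{\eps-1}$. On the scale $1/n$ it only supplies the normalizing constant $m_0$, and the statistics are those of a Gaussian matrix.

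It was essential to know the traffic distribution beyond its leading order. In \eqref{squares} a single choice of singular vectors has weight of order $L^{-2p}$, which is far below the size $L^{-p}$ of the individual monomials in the invariant model. That model spares us from computing the cancellations between these two orders.

The theorem concerns only the bottom of the spectrum of $UU^*$, and the proof uses all of its hypotheses. The girth enters in Section 2, so uniformly random regular graphs, which typically have a few short cycles, are not covered as stated. The spectral gap enters through \eqref{mix}, so lattices are not covered either. Finally, both $\partial_e$ and the perturbation of Section 4 need a continuous group of phases, and we make no claim about random signs.

\end{document}
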